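\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\ff}{\mathsf{0}}
\newcommand{\tr}{\mathsf{1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\TOWER}{\mathrm{TOWER}}
\newcommand{\nm}[1]{\mathsf{#1}}

\title{Extensional Equality of Non-Recursive Higher-Order\\
Logic Programs is Decidable at All Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
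In the higher-order logic programming language $\HH$ of Charalambidis,
Handjopoulos, Rondogiannis and Wadge, two predicates are equal when they hold
of the same arguments. We prove that for predicates defined without recursion
this equality is decidable under the Herbrand semantics, at every type and in
the presence of function symbols. When the Herbrand universe is infinite, the
problem is complete under elementary reductions for time
$\tow(\tow(e(n)))$, where $\tow$ is the tower function and $e$ ranges over the
elementary functions. It is thus strictly harder than $\beta\eta$-equality.
For infinite universes we also determine the types at which recursion can be
admitted. For function-free expressions, equality remains decidable exactly
when the recursively defined predicates have at most one individual argument
and their other argument types are built from the booleans alone; parameters
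may have any type. With function symbols, it remains decidable exactly when the
types of these predicates do not involve individuals.
\end{abstract}

\section{Introduction}\label{sec:intro}

Higher-order logic programming languages disagree on what a predicate is. In
$\lambda$Prolog~\cite{MN86} and HiLog~\cite{CKW93}, predicates are compared as
$\lambda$-terms or as names. In the extensional approach, which was initiated
by Wadge~\cite{Wad91} and developed into the language $\HH$ by Charalambidis,
Handjopoulos, Rondogiannis and Wadge~\cite{CHRW11}, a predicate is a set of
tuples. It can be replaced anywhere by another predicate with the same tuples.
To use this principle, however, one has to know that the two sets are equal.
Extensional equality is undecidable in general, and this was one of the reasons
given for the intensional design of HiLog.

Some undecidability is unavoidable, because first-order recursion is already
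Turing complete. But this says nothing about the features that $\HH$ adds to
first-order logic programming. Do higher types, by themselves, make equality
undecidable? Consider the following program, in which {\tt R} is a unary
relation and {\tt K} is a property of unary relations:
\[
\begin{array}{l}
\mbox{\tt p(K,R):-K(R).}\\
\mbox{\tt q(K,R):-K(r(K,R)).}\\
\mbox{\tt r(K,R)(X):-R(X),K(R).}
\end{array}
\]
The predicates {\tt p} and {\tt q} are equal. If {\tt K(R)} is true, then
{\tt r(K,R)} is {\tt R}. If it is false, then {\tt r(K,R)} is empty, and
{\tt K} rejects the empty relation because every predicate of $\HH$ is
monotonic. No conversion of $\lambda$-terms establishes this equality, and it
cannot be checked by trying all arguments, since there are uncountably many.
At higher types an unknown predicate such as {\tt K} may call its arguments on
further unknown predicates, any number of times, and unification may pass
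information between these calls.

\medskip\noindent{\bf Contributions:}
Our main result is that \emph{extensional equality of non-recursive predicates
of $\HH$ is decidable, at every type, under the Herbrand semantics}
(Theorem~\ref{thm:main}). Equivalently, one can decide whether two such
predicates are interchangeable in all programs and goals, recursive ones
included. At first-order types and without function symbols this is the
classical theorem on unions of conjunctive queries~\cite{CM77,SY80}. The
closest higher-order result that we know of, due to Benedikt, Puppis and
Vu~\cite{BPV10}, concerns second-order functionals of the positive relational
algebra. We place no bound on the order, we allow function symbols, and the
arguments of an unknown predicate may depend on quantified individuals.

Second, we determine the complexity of the problem over an infinite Herbrand
universe. It requires, and can be solved in, time given by a tower of
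exponentials whose height is itself a tower (of elementary height). In
comparison, $\beta\eta$-equality needs a single tower~\cite{Sta79,Ngu24}.

Third, we classify by types the recursion that can be added, again over an
infinite universe (Theorem~\ref{thm:recursion}). For function-free expressions,
equality is decidable if and only if recursion is confined to \emph{monadic}
types. Parameters that stay unchanged during the recursion may have any type,
so the higher-order transitive closure predicate of~\cite{CHRW11} is covered.
With function symbols, equality is decidable if and only if recursion is
confined to types that do not mention individuals.

The main result depends on the design of $\HH$. It survives if continuous
predicates are replaced by monotonic ones (Proposition~\ref{prop:monotone}).
Over an infinite universe it fails if monotonicity is dropped, or if
disequality of individuals is added (Proposition~\ref{prop:extensions}).

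Section~\ref{sec:overview} explains the method informally, and
Section~\ref{sec:language} defines the problem and states the theorems.
Sections~\ref{sec:normal} and~\ref{sec:presentations} develop the syntactic and
the semantic tools, which Section~\ref{sec:procedure} combines into a decision
procedure. Section~\ref{sec:complexity} treats complexity and
Section~\ref{sec:limits} contains the undecidability results.
Sections~\ref{sec:related} and~\ref{sec:future} discuss related work and open
questions. The two longest proofs are in the appendices.

\section{The Decision Method: an Intuitive Overview}\label{sec:overview}

To decide whether a conjunctive query $E$ implies a query $F$, one turns $E$
into a database and evaluates $F$ on it. At higher types an expression need not
have a finite set of such canonical instances.

\begin{example}
Let $K$ have type $(\iota\to o)\to o$. By continuity, $K(\lambda y.\tr)$ is true
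if and only if one of the formulas
\[
F_n\;=\;\exists x_1\cdots\exists x_n\,
K(\lambda y.\,y\approx x_1\vee\cdots\vee y\approx x_n)
\]
is true. Over an infinite universe it implies none of them, since $K$ may
require $n+1$ elements of its argument.
\end{example}

We therefore describe all the instances at once. As in~\cite{CHRW11}, it is
enough to consider compact values of the unknown predicates. A compact value of
$K$ is given by a finite list of \emph{demands}, and $K$ accepts an argument if
the argument meets one of them. A demand is in turn a finite list of tuples on
which the argument must succeed. These tuples may contain further compact
predicates, of smaller type. If we regard all these lists as one finite
relational structure, then an application of $K$ becomes a first-order
statement: \emph{there is} a demand such that the argument succeeds on
\emph{all} of its tuples. A counterexample to ``$E$ implies $F$'' is then a
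finite model of a first-order sentence.

Finite satisfiability is undecidable, so more is needed. We follow the
evaluation of $E$ in a counterexample and give every call its own copy of the
objects that it introduces. The result is a tree-like structure in which $E$ is
still true. It maps back to the original structure in a way that preserves all
expressions of $\HH$, so $F$ is still false. The existence of a tree-like model
can be decided with tree automata.

Function symbols cause two difficulties. The first is that unification can
identify objects introduced by different calls, which destroys the tree shape.
We remove all equations beforehand, by moving the constraints that an argument
places on outer variables out of that argument.

\begin{example}\label{ex:hoist}
Since $K$ is monotonic,
\[
K(\lambda y.\,x\approx s(y))\;\equiv\;
K(\lambda y.\ff)\;\vee\;\exists z\,\bigl(x\approx s(z)\wedge
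K(\lambda y.\,y\approx z)\bigr).
\]
On the right, the last argument of $K$ is just the set $\{z\}$. The equation
$x\approx s(z)$ can be solved at the place where $x$ is bound.
\end{example}

The second difficulty is that a Herbrand universe contains no generic elements.
If the only symbols are $c$ and $s$, then
$x\approx c\vee\exists y\,(x\approx s(y))$ is always true. For this reason a copy
of an individual will keep the top of the original term, down to a depth beyond
which the two expressions cannot look.

\section{The Language $\HH$ and its Extensional Equality}\label{sec:language}

Let $\Sigma$ be a finite set of individual constants and function symbols, with
Herbrand universe $U$. Function symbols have positive arity. If $U$ is finite,
then all the lattices below are finite and all our problems are decidable by
evaluation. \emph{We therefore assume throughout that $\Sigma$ contains a
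constant and a function symbol, so that $U$ is infinite.} A countably infinite
alphabet reduces to this case: keep the symbols that occur in the given
expressions, and replace the others by one new constant and one new unary
symbol. Both universes are free algebras over the retained symbols on countably
infinitely many generators.

\begin{definition}
\emph{Argument types} $\rho$ and \emph{predicate types} $\pi$ are given by
\[
\rho ::= \iota\mid\pi, \qquad\qquad \pi ::= o\mid\rho\to\pi .
\]
\emph{Terms} are built from $\Sigma$ and variables of type $\iota$.
\emph{Positive expressions} are built, respecting types, from terms, predicate
variables and the truth values $\ff$ and $\tr$, using application,
$\lambda$-abstraction, conjunction and disjunction at each predicate type,
equations $t\approx t'$ between terms, and existential quantifiers over each
argument type.

\emph{Expressions} may in addition contain $\mu Z.E$, where $Z$ and $E$ have the
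same predicate type. This type is called a \emph{recursion type} of the
expression. An expression is \emph{function-free} if it contains no function
symbols; it may contain constants.
\end{definition}

The positive expressions are those of~\cite{CHRW11}, with uninterpreted
predicate constants treated as free variables.

We put $\sem\iota=U$, ordered by equality, and $\sem o=\{0,1\}$ with
$0\sqsubseteq1$. The set $\sem{\rho\to\pi}$ consists of the continuous functions
from $\sem\rho$ to $\sem\pi$, ordered pointwise. A \emph{valuation} $v$ gives
each variable a value of its type. The meaning $\sem E_v$ is defined in the
standard way, with $\mu$ denoting the least fixed point. It is continuous in the
predicate variables and invariant under $\beta\eta$-conversion.
In~\cite{CHRW11}, a continuous function is represented by its restriction to
compact arguments and variables range over compact values. By continuity, this
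does not affect anything that follows.

For $\pi=\rho_1\to\cdots\to\rho_n\to o$ and $b_i\in\sem{\rho_i}$, let
$\up(b_1,\dots,b_n)$ be the predicate that is true of $(e_1,\dots,e_n)$ if and
only if $b_i\sqsubseteq e_i$ for all $i$. An element is \emph{basic} if it is an
individual or is compact. We use the following facts.

\begin{proposition}[{\cite[Lemmas 4.17, 5.2 and 7.6]{CHRW11}}]\label{prop:basis}
Each $\sem\pi$ is an algebraic lattice. Its compact elements are the finite joins
of predicates $\up(b_1,\dots,b_n)$ with basic $b_i$. From such a description of a
compact element one can construct a closed positive expression that denotes it.
This expression contains no terms if $\iota$ does not occur in $\pi$.
\end{proposition}

\begin{definition}
Let $E$ and $F$ have the same predicate type. We write $E\sqsubseteq F$
(\emph{extensional inclusion}) if $\sem E_v\sqsubseteq\sem F_v$ for all $v$, and
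$E\equiv F$ (\emph{extensional equality}) if $\sem E_v=\sem F_v$ for all $v$.
\end{definition}

An equality amounts to two inclusions, and $E\sqsubseteq F$ amounts to
$E\vee F\equiv F$. We shall work with inclusion.

A finite program of $\HH$ consists of clauses $\nm p\leftarrow E$, and its minimum
Herbrand model is their least solution. If the program is not recursive, then
unfolding the clauses turns each predicate into a closed positive expression. In
general, each predicate is denoted by a closed expression with $\mu$, because a
simultaneous least fixed point can be written with nested single ones at the same
types (Beki\'c's principle~\cite{Bek84}).

For closed expressions, extensional equality is the same as interchangeability.
Replacing an expression by an equal one changes neither the minimum Herbrand
model of a program nor the truth of a goal in it. Unequal expressions $E$ and $F$
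differ on a tuple of basic elements, so by Proposition~\ref{prop:basis} there are
closed goals $E\,B_1\cdots B_n$ and $F\,B_1\cdots B_n$ of which exactly one is
true.

Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. With $e$ ranging over the elementary
functions, put
\[
\TOWER=\bigcup_e\mathrm{DTIME}\bigl(\tow(e(n))\bigr),\qquad
\TOWER_2=\bigcup_e\mathrm{DTIME}\bigl(\tow(\tow(e(n)))\bigr).
\]
The first class is due to Schmitz~\cite{Sch16}. Both are closed under elementary
many-one reductions, and $\TOWER\subsetneq\TOWER_2$ by the time hierarchy theorem.

\begin{theorem}[Decidability]\label{thm:main}
Over the infinite Herbrand universe $U$, extensional equality and inclusion of
positive expressions of arbitrary predicate type are decidable. Both problems are
$\TOWER_2$-complete under elementary many-one reductions, and are hard already
for function-free expressions.
\end{theorem}

\begin{definition}
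A type is \emph{propositional} if $\iota$ does not occur in it. A type
$\rho_1\to\cdots\to\rho_n\to o$ is \emph{monadic} if at most one $\rho_i$ is
$\iota$ and all the other $\rho_i$ are propositional.
\end{definition}

\begin{theorem}[Classification of Recursion]\label{thm:recursion}
Let $\mathcal T$ be a set of predicate types. Consider extensional equality over
the infinite Herbrand universe $U$, for expressions whose recursion types belong
to $\mathcal T$.
\begin{enumerate}
\item For function-free expressions, it is decidable if and only if every type in
$\mathcal T$ is monadic.
\item For expressions that may contain function symbols, it is decidable if and
only if every type in $\mathcal T$ is propositional.
\end{enumerate}
\end{theorem}

\begin{example}
The transitive closure predicate of~\cite{CHRW11} passes its arguments $R$ and
$y$ unchanged to its recursive call. It can therefore be written as
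\[
\lambda R.\lambda x.\lambda y.\,
\bigl(\mu Z.\lambda u.\,R\,u\,y\vee\exists w\,(R\,u\,w\wedge Z\,w)\bigr)\,x .
\]
Its only recursion type is $\iota\to o$. So Theorem~\ref{thm:recursion} decides
equality for function-free expressions that use this predicate in any way: they
may nest it, apply it to the results of unknown predicates, or pass it to them as
an argument.
\end{example}

\section{Normal Forms}\label{sec:normal}

We first simplify the recursion types. For monotonic maps between complete
lattices, $\lfp(r\circ g)=r(\lfp(g\circ r))$. Taking $g=s\circ f$, we obtain
\begin{equation}\label{eq:rolling}
r\circ s=\mathit{id}\quad\Longrightarrow\quad
\lfp(f)=r\bigl(\lfp(s\circ f\circ r)\bigr).
\end{equation}

\begin{lemma}\label{lem:rectypes}
From an expression with monadic recursion types one can compute an equal
expression with no recursion type other than $\iota\to o$, without introducing
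function symbols. If the recursion types are propositional, one can compute an
equal positive expression.
\end{lemma}

\begin{proof}
Up to the order of its arguments, a monadic type is
$\pi=\phi_1\to\cdots\to\phi_m\to\kappa$, where the $\phi_i$ are propositional and
$\kappa$ is $o$ or $\iota\to o$. The set
$C=\sem{\phi_1}\times\cdots\times\sem{\phi_m}$ is finite and computable. Define
$s:\sem\pi\to\sem\kappa^C$ and $r:\sem\kappa^C\to\sem\pi$ by
\[
s(z)=(z\,\bar c)_{\bar c\in C},\qquad
r\bigl((z_{\bar c})_{\bar c\in C}\bigr)\,\bar e
=\bigsqcup\{z_{\bar c}\mid\bar c\sqsubseteq\bar e\}.
\]
Then $r\circ s=\mathit{id}$ by monotonicity. By Proposition~\ref{prop:basis}, the
components of each $\bar c$ and the tests $\up\bar c$ are definable without
terms, and hence so are $r$ and the components of $s$.
By~\eqref{eq:rolling}, recursion at $\pi$ can be replaced by simultaneous
recursion on finitely many predicates of type $\kappa$. Beki\'c's principle turns
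this into nested recursion at $\kappa$. Finally, if $\kappa=o$ then
$\mu Z.E\equiv(\lambda Z.E)\,\ff$.
\end{proof}

In our normal forms, a predicate that occurs as an argument is written as a small
local logic program. Its clauses may have compound terms in their heads, and this
is what will allow us to dispense with equations.

\begin{definition}\label{def:normal}
\emph{Normal formulas} $N$, \emph{arguments} $A$ and \emph{clauses} $C$ are given
by
\[
\begin{array}{lcl}
N&::=&\ff\mid\tr\mid t\approx t'\mid N\wedge N\mid N\vee N\mid\exists y\,N
\mid P\,A_1\cdots A_n\mid(\mu Z.\lambda x.N)\,t\mid Z\,t\\
A&::=&t\mid\{C_1,\dots,C_r\}\qquad(r\geq0)\\
C&::=&(u_1,\dots,u_m)\leftarrow_{\bar y}N .
\end{array}
\]
Here $x$, $y$ and $\bar y$ are individual variables, $Z:\iota\to o$ is a
\emph{recursion variable}, and $P$ is an ordinary predicate variable. We call
$P\,A_1\cdots A_n$ an \emph{atom}; it must have type $o$.

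In a clause of type $\rho_1\to\cdots\to\rho_m\to o$, the entry $u_j$ is a term if
$\rho_j=\iota$, and a predicate variable of type $\rho_j$ otherwise. These
predicate variables are distinct. Together with $\bar y$ they are the
\emph{locals} of the clause, and they are bound in its head and its body. Both
may also contain other variables. A set of clauses denotes the predicate that is
true of $(e_1,\dots,e_m)$ if and only if, for some clause and some values of its
locals, each $u_j$ has value $e_j$ and the body is true.

A \emph{$K$-formula} is a normal formula with no free variable other than the
predicate variable $K$.
\end{definition}

A set of clauses abbreviates a disjunction of abstractions
$\lambda\bar V.\exists\bar y\,(\bigwedge_{\rho_j=\iota}V_j\approx u_j\wedge N)$.
Conversely, an abstraction $\lambda V_1\cdots\lambda V_m.N$ is a single clause with
head $(V_1,\dots,V_m)$, in which all the $V_j$ are local. We call a normal
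formula \emph{plain} if all of its clause sets have this form.

\begin{lemma}\label{lem:normal}
Let $E$ and $F$ have no recursion type other than $\iota\to o$. One can compute
plain $K$-formulas $N$ and $N'$ such that $E\sqsubseteq F$ if and only if
$N\sqsubseteq N'$. If $E$ and $F$ are function-free, or $\mu$-free, then so are
$N$ and $N'$.
\end{lemma}

\begin{proof}
By abstracting the free variables, we may assume that $E$ and $F$ are closed, of
type $\pi$. Let $K$ have type $\pi\to o$. If $E\sqsubseteq F$, then
$K\,E\sqsubseteq K\,F$ by monotonicity. Otherwise some compact $b$ is below
$\sem E$ and not below $\sem F$, and the value $\up(b)$ for $K$ shows that
$K\,E\not\sqsubseteq K\,F$.

Write conjunction and disjunction at higher types pointwise. Replace each
$\exists V\,M$ with $V$ of predicate type by $(\lambda V.M)(\lambda\bar W.\tr)$,
which is correct by monotonicity. Regard the remaining connectives, and $\mu$, as
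constants of the simply typed $\lambda$-calculus. The $\beta$-normal $\eta$-long
forms of $K\,E$ and $K\,F$ are then plain $K$-formulas.
\end{proof}

The next lemma is the general form of Example~\ref{ex:hoist}.

\begin{lemma}[Elimination of Equations]\label{lem:equations}
From a plain $\mu$-free $K$-formula of length $\ell$ one can compute, in time
$\tow(O(\ell))$, an equal $\mu$-free $K$-formula in which $\approx$ does not
occur. The nesting depth of atoms does not increase.
\end{lemma}

Its proof is in Appendix~\ref{app:equations}.

\section{Presentations of Compact Elements}\label{sec:presentations}

We now turn compact elements into first-order data. It is convenient to allow the
individuals to come from any $\Sigma$-algebra $D$.

\begin{definition}
A \emph{presentation} $\fA$ over $D$ consists of two disjoint finite sets, of
\emph{names} and of \emph{demands}. Each name or demand has a predicate type
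$\rho_1\to\cdots\to\rho_n\to o$ and a finite set of \emph{rows}
$(a_1,\dots,a_n)$. If $\rho_i=\iota$, then $a_i\in D$. Otherwise $a_i$ has type
$\rho_i$; it is a demand if the row belongs to a name, and a name if the row
belongs to a demand.

If $D=U$, the \emph{value} $|a|$ is defined by recursion on types. It is $a$ for
an individual $a$. For a name or a demand,
\[
|a|=\bigsqcup\bigl\{\up(|a_1|,\dots,|a_n|)\;\big|\;
(a_1,\dots,a_n)\text{ is a row of }a\bigr\}.
\]
\end{definition}

A name stands for an unknown predicate, and each of its rows is one way for that
predicate to succeed. The rows of a demand are calls, all of which an argument
has to answer successfully.

\begin{definition}\label{def:sat}
Let $\fA$ be a presentation over $D$, and let $X\subseteq D$ contain the
constants. An \emph{assignment} $\alpha$ maps individual variables to elements of
$X$, ordinary predicate variables to names of the same type, and recursion
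variables to subsets of $X$. It need only be defined on the variables under
consideration. We write $u[\alpha]$ for the result of evaluating a term or a
variable $u$ under $\alpha$.

The relation $\fA,\alpha\models_XN$ is defined in the usual way for formulas
other than atoms, with $\exists$ ranging over $X$ and least fixed points taken
among the subsets of $X$. An atom $P\,A_1\cdots A_n$ is satisfied if $\alpha(P)$
has a row $(a_1,\dots,a_n)$ such that each $A_i$ \emph{meets} $a_i$, where:
\begin{enumerate}
\item a term $t$ meets $a$ if $t[\alpha]=a$;
\item a set of clauses meets a demand $q$ if for every row $(b_1,\dots,b_m)$ of
$q$ there are a clause $(u_1,\dots,u_m)\leftarrow_{\bar y}M$ in the set and an
assignment $\beta$, differing from $\alpha$ only on the locals of the clause,
such that $u_j[\beta]=b_j$ for all $j$ and $\fA,\beta\models_XM$.
\end{enumerate}
We omit $X$ when $X=D$. For a $K$-formula we write $\fA,p\models_XN$, where $p$ is
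the name assigned to $K$.
\end{definition}

\begin{lemma}[Adequacy]\label{lem:adequacy}
Every compact element is the value of a name in some presentation over $U$.
Moreover, for every presentation $\fA$ over $U$ we have $\fA,\alpha\models N$ if
and only if $\sem N_{|\alpha|}=1$, where $|\alpha|$ is obtained from $\alpha$ by
replacing names with their values.
\end{lemma}

\begin{proof}
The first statement follows from Proposition~\ref{prop:basis} by induction on
types, simultaneously for names and for demands, taking disjoint unions of
presentations.

We prove the second by induction on $N$, together with the statement that $A$
meets $a$ if and only if $|a|\sqsubseteq\sem A_{|\alpha|}$. For a term this is
immediate. For a demand $q$ and a monotonic predicate $g$, we have
$|q|\sqsubseteq g$ if and only if $g$ is true of $(|b_1|,\dots,|b_m|)$ for every
row $\bar b$ of $q$. When a clause is applied to this tuple, a predicate local
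$u_j$ receives the value $|b_j|$, which is the value that it has when it is
assigned the name $b_j$. The statement about clause sets therefore follows from
the induction hypothesis for their bodies.

Next, $|\alpha(P)|$ is true of $(e_1,\dots,e_n)$ if and only if $\alpha(P)$ has a
row with $|a_i|\sqsubseteq e_i$ for all $i$. This gives the case of atoms. For
$\mu$, the induction hypothesis says that the two operators on subsets of $U$
coincide. The other cases are immediate.
\end{proof}

The maps that preserve satisfaction treat names and demands in opposite ways.

\begin{definition}
A \emph{morphism} $h:\fB\to\fA$ consists of a homomorphism of the underlying
algebras and of type-preserving maps from names to names and from demands to
demands, such that:
\begin{enumerate}
\item if $\bar a$ is a row of a name $p$, then $h(\bar a)$ is a row of $h(p)$;
\item if $q$ is a demand, then every row of $h(q)$ is $h(\bar b)$ for some row
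$\bar b$ of $q$.
\end{enumerate}
\end{definition}

\begin{lemma}[Preservation]\label{lem:preservation}
Let $h:\fB\to\fA$ be a morphism and $N$ a $K$-formula. If $\fB,p\models_XN$, then
$\fA,h(p)\models N$.
\end{lemma}

\begin{proof}
We show by induction on normal formulas $M$ that $\fB,\alpha\models_XM$ implies
$\fA,\alpha'\models M$, whenever $\alpha'=h\circ\alpha$ on individual and ordinary
predicate variables and $h(\alpha(Z))\subseteq\alpha'(Z)$ for recursion variables.
Note that $t[\alpha']=h(t[\alpha])$ for every term $t$.

Suppose that $P\,A_1\cdots A_n$ is satisfied through the row $\bar a$. Then
$h(\bar a)$ is a row of $\alpha'(P)$, and a term that meets $a_i$ also meets
$h(a_i)$. If $a_i$ is a demand, any row of $h(a_i)$ is $h(\bar b)$ for a row
$\bar b$ of $a_i$. Take the clause and the values of its locals that account for
$\bar b$, and apply $h$ to these values. By the induction hypothesis, they account
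for $h(\bar b)$.

For $\mu$, let $L$ be the least fixed point in $\fA$. By the induction
hypothesis, $X\cap h^{-1}(L)$ is closed under the corresponding operator in
$\fB$, so it contains the least fixed point of that operator. The other cases are
immediate.
\end{proof}

Recursion can be unfolded without increasing the number of variables by more than
one, provided that we allow a variable to be bound several times.

\begin{lemma}\label{lem:unfold}
Let $N$ be a function-free $K$-formula whose bound variables are pairwise
distinct and different from $K$. There are function-free $\mu$-free $K$-formulas
$N^0,N^1,\dots$, which use only the variables of $N$ and one further individual
variable, such that:
\begin{enumerate}
\item $\fB,p\models_XN^m$ always implies $\fB,p\models_XN$;
\item if $\fA$ is over $U$ and $\fA,p\models N$, then $\fA,p\models N^m$ for some
$m$.
\end{enumerate}
\end{lemma}

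\begin{proof}
Let $z$ be the further variable. We remove the fixed points from the inside out.
Consider $(\mu Z.\lambda x.M)\,t$, where $M$ is already $\mu$-free. For a formula
$L$, put
\[
L\langle t\rangle=\exists z\,(z\approx t\wedge\exists x\,(x\approx z\wedge L)).
\]
Let $M_0=\ff$, and obtain $M_{i+1}$ from $M$ by replacing each $Z\,t'$ with
$M_i\langle t'\rangle$, without renaming. Replace the fixed point formula by
$M_m\langle t\rangle$. No variable is captured unintentionally: the free
variables of $M_i$ other than $x$ are $K$ or are bound outside this $\mu$, so they
are not bound inside $M$.

The resulting formula $N^m$ means $N$ with every least fixed point replaced by
its $m$-th iterate. This gives (1). The fixed point operator is the join of the
increasing sequence of iteration operators, and meanings are continuous. Hence
$\sem N_v=\bigsqcup_m\sem{N^m}_v$, and (2) follows by Lemma~\ref{lem:adequacy}.
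\end{proof}

\section{Decision Procedure}\label{sec:procedure}

By Lemmas~\ref{lem:rectypes}, \ref{lem:normal} and~\ref{lem:equations}, all the
decidability claims of Theorems~\ref{thm:main} and~\ref{thm:recursion} reduce to
deciding $N\sqsubseteq N'$ for $K$-formulas in one of two situations:
\begin{description}
\item[(FF)] $N$ and $N'$ are function-free;
\item[(EF)] $N$ and $N'$ are equation-free and $\mu$-free.
\end{description}
Fix such a pair and one of the situations that applies to it. Let $\Pi$ be the
least set of types that contains the type of $K$ and the predicate argument types
of each of its members. It is finite, and we only need presentations whose names
and demands have types in $\Pi$.

Variables have \emph{height} $0$, constants have height $1$, and the height of
$f(t_1,\dots,t_n)$ is one more than the largest height of a $t_i$. The root of a
term is at \emph{depth} $0$. Let $d\geq1$ bound the heights of the terms in $N$
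and $N'$. In these terms, symbols of $\Sigma$ occur only at depths less than $d$.

\subsection{Cores}

Let $T(Y)$ be the algebra of $\Sigma$-terms over a set $Y$ of \emph{generators},
which have height $0$.

\begin{definition}
A \emph{core} is a pair $(\fB,X)$, where $\fB$ is a presentation over some $T(Y)$
and $X\subseteq T(Y)$ is a finite set that is closed under subterms and contains
$Y$, the constants, and all the individuals that occur in rows. In situation (FF)
every core is \emph{suitable}. In situation (EF), a core is \emph{suitable} if no
individual that occurs in a row has a generator at a depth less than $d$.
\end{definition}

We regard a core as a relational structure whose elements are the members of $X$,
the names and the demands. Unary relations record the kind and the type of each
element. For $\pi\in\Pi$, the relation $\mathit{Row}_\pi(a,\bar a)$ says that $a$
has type $\pi$ and $\bar a$ is one of its rows. For $f\in\Sigma$, constants
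included, $G_f(\bar t,t)$ says that $t=f(\bar t)$.

\begin{lemma}\label{lem:mso}
One can compute a monadic second-order sentence $\Theta$ whose finite models are,
up to isomorphism, the suitable cores $(\fB,X)$ that have a name $p$ with
$\fB,p\models_XN$ and $\fB,p\not\models_XN'$.

In situation (EF), $\Theta$ is computed in elementary time and is first-order
apart from one acyclicity axiom. It has $O(a+1)$ quantifier alternations, where
$a$ is the nesting depth of atoms in $N$ and $N'$.
\end{lemma}

\begin{proof}
Cores are characterized by the following axioms. The unary relations partition
the universe, and the other relations respect kinds and types. Each $G_f$ is the
graph of a partial function, which is defined if $f$ is a constant. Each
individual is the value of at most one pair $(f,\bar t)$. The relation ``is an
argument of'' is acyclic. Indeed, in a finite model of these axioms we can take
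as generators the individuals that are not values. By induction along the acyclic
relation, each individual then determines a term, and distinct individuals
determine distinct terms. Suitability is a first-order condition with a bounded
number of alternations.

A condition $t[\alpha]=b$ with $b\in X$ is expressed by an existential formula
over the $G_f$, because $X$ is closed under subterms. In situation (EF) terms
occur only in such conditions, with $b$ taken from a row. In situation (FF) all
terms are variables or constants. So Definition~\ref{def:sat} can be transcribed
directly, using first-order variables for individuals and for names. An atom
becomes
\[
\exists\bar a\,\Bigl(\mathit{Row}(P,\bar a)\wedge
\bigwedge_i\text{``$A_i$ meets $a_i$''}\Bigr),
\]
and, for a set of clauses $A$, the statement ``$A$ meets $q$'' becomes
\[
\forall\bar b\,\Bigl(\mathit{Row}(q,\bar b)\to
\bigvee_{(\bar u\leftarrow M)\in A}\exists\,\mathit{locals}\;
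\bigl(\text{``$\bar u=\bar b$''}\wedge\text{``$M$''}\bigr)\Bigr).
\]
Membership in a least fixed point is expressed as membership in every subset of
$X$ that is closed under the operator. In the absence of $\mu$, each level of
nesting of atoms contributes two alternations.
\end{proof}

\subsection{From Cores to Herbrand Counterexamples}

\begin{lemma}[Grounding]\label{lem:grounding}
For every suitable core $(\fB,X)$ there is a presentation $\fA$ over $U$, with the
same names, such that for every name $p$ of the type of $K$ and each
$L\in\{N,N'\}$ we have $\fB,p\models_XL$ if and only if $\fA,p\models L$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_m$ be the generators, and let $H$ exceed the heights of all the
members of $X$. Choose a homomorphism $\gamma:T(Y)\to U$ such that $\gamma(y_i)$
has height $iH$. We claim that $\gamma$ is injective on $X$. Otherwise, by
descending to a position where two terms with the same image first differ, we find
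$y_i$ and $t\in X$ with $t\neq y_i$ and $\gamma(t)=\gamma(y_i)$. If $t$ is ground,
its height is less than $H$. If $t=y_j$, the height of $\gamma(t)$ is
$jH\neq iH$. In the remaining case, the height of $\gamma(t)$ lies strictly
between $jH$ and $(j+1)H$, where $j$ is the largest index of a generator in $t$.
Each case is a contradiction.

Obtain $\fA$ from $\fB$ by applying $\gamma$ to the individuals in the rows.
Together with the identity on names and demands, $\gamma$ is a morphism
$\fB\to\fA$. So Lemma~\ref{lem:preservation} gives one direction.

For the other, choose a map $\delta:U\to X$ with $\delta(\gamma(b))=b$ for all
$b\in X$. For an assignment $\alpha$ in $\fA$, let $\delta\alpha$ be the assignment
obtained by applying $\delta$ to individuals. We claim that for every term $t$ of
$L$ and every individual $b$ that occurs in a row of $\fB$,
\begin{equation}\label{eq:match}
t[\alpha]=\gamma(b)\quad\Longrightarrow\quad t[\delta\alpha]=b .
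\end{equation}
In situation (FF), $t$ is a variable or a constant, and $\delta$ fixes the
constants. Hence $t[\delta\alpha]=\delta(t[\alpha])$, which
gives~\eqref{eq:match}. In situation (EF), the terms $b$ and $\gamma(b)$ have the
same symbols at all depths less than $d$, and $t$ has symbols of $\Sigma$ only at
such depths. So every position of $t$ is a position of $b$, and wherever $t$ has a
symbol of $\Sigma$, $b$ has the same one. If $t$ has a variable $x$ at a position
where $b$ has the subterm $b'$, then $\alpha(x)=\gamma(b')$. Since $b'\in X$, we
get $\delta(\alpha(x))=b'$. This proves~\eqref{eq:match}.

It follows by induction on the subformulas $M$ of $L$ that $\fA,\alpha\models M$
implies $\fB,\delta\alpha\models_XM$. An atom is satisfied in $\fA$ through the
image of some row of $\fB$, and its term arguments meet the entries of that row
by~\eqref{eq:match}. Each row $\bar b$ of a demand of $\fB$ has an image in $\fA$,
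which is accounted for by a clause and an assignment $\beta$.
By~\eqref{eq:match} and the induction hypothesis, this clause and $\delta\beta$
account for $\bar b$. Truth values, $\wedge$, $\vee$ and $\exists$ are immediate.
Equations and fixed points occur only in situation (FF). There $\delta$ commutes
with the evaluation of terms, so they are handled as in
Lemma~\ref{lem:preservation}, allowing a recursion variable $Z$ to be assigned any
subset of $X$ that contains $\delta(\alpha(Z))$.
\end{proof}

\subsection{Tree-like Counterexamples}

A \emph{tree decomposition} of a relational structure assigns a set of elements,
called a \emph{bag}, to each node of a tree. Every element and every tuple of a
relation must lie within some bag, and the nodes whose bags contain a given
element must be connected. The decomposition has \emph{width} at most $k$ if its
bags have at most $k+1$ elements. The structure then has \emph{treewidth} at most
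$k$.

\begin{lemma}[Unravelling]\label{lem:unravel}
There is an elementary function $k(w,d)$, depending only on $\Sigma$, with the
following property. Let $L$ be a $\mu$-free $K$-formula that is function-free in
situation (FF) and equation-free in situation (EF). Suppose that $L$ uses at most
$w$ distinct variables, that its atoms have at most $w$ arguments, and that its
terms have height at most $d$. Let $\fA$ be a presentation over $U$ with
$\fA,p\models L$.

Then there are a suitable core $(\fB,X)$, a name $p'$ with $\fB,p'\models_XL$, and
a morphism $h:\fB\to\fA$ with $h(p')=p$. The members of $X$ have height at most
$2d$. The core has a tree decomposition of width at most $k(w,d)$, whose height is
at most the length of $L$.
\end{lemma}

Its proof is in Appendix~\ref{app:unravel}. Note that the width depends neither
on $\fA$ nor on the length of $L$.

\begin{proposition}\label{prop:key}
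Rename the bound variables of $N$ apart, and let $w$ exceed both the number of
variables of $N$ and the number of arguments of each of its atoms. Then
$N\not\sqsubseteq N'$ if and only if $\Theta$ has a finite model of treewidth at
most $k(w,d)$, and this holds if and only if $\Theta$ has any finite model.
\end{proposition}

\begin{proof}
If $\Theta$ has a finite model, then Lemma~\ref{lem:grounding} gives a
presentation over $U$ and a name $p$ that satisfy $N$ and not $N'$. By
Lemma~\ref{lem:adequacy}, the value $|p|$ for $K$ shows that
$N\not\sqsubseteq N'$.

Now suppose that some value of $K$ makes $N$ true and $N'$ false. By continuity,
$N$ is true for a compact value below it, and by monotonicity $N'$ is still false.
Lemma~\ref{lem:adequacy} gives $\fA$ over $U$ and $p$ with $\fA,p\models N$ and
$\fA,p\not\models N'$. In situation (EF) let $L=N$. In situation (FF), use
Lemma~\ref{lem:unfold} to choose $L=N^m$ with $\fA,p\models L$. Apply
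Lemma~\ref{lem:unravel} to $L$. We obtain a suitable core of treewidth at most
$k(w,d)$ with $\fB,p'\models_XL$, and hence $\fB,p'\models_XN$. By
Lemma~\ref{lem:preservation}, $\fB,p'\not\models_XN'$. This core is a model of
$\Theta$.
\end{proof}

We now use the following well-known result. Here $\exp_j$ denotes the $j$-fold
iterate of $n\mapsto2^n$.

\begin{theorem}[Courcelle~\cite{Cou90}; see also~\cite{CE12}]\label{thm:courcelle}
Given $k$ and a monadic second-order sentence $\Theta$ over a relational
signature, it is decidable whether $\Theta$ has a finite model of treewidth at
most $k$. If $\Theta$ has length $\ell$ and $a$ quantifier alternations, time
$\exp_{O(a+1)}(k+\ell)$ suffices.
\end{theorem}

The time bound is that of the standard proof. One codes tree decompositions as
labelled trees, translates a prenex form of $\Theta$ into a tree automaton, and
tests it for emptiness. The quantifier-free part takes elementary time, and each
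block of like quantifiers costs one further exponential.

Proposition~\ref{prop:key} and Theorem~\ref{thm:courcelle} decide
$N\sqsubseteq N'$ in both situations. \emph{This proves the decidability claims of
Theorems~\ref{thm:main} and~\ref{thm:recursion}.}

\subsection{A Comparison with the Monotone Semantics}

In the \emph{monotone semantics}, which is common in later work on higher-order
Horn clauses~\cite{COR18,OW19}, the set $\sem{\rho\to\pi}$ consists of all the
monotonic functions. It contains discontinuous predicates, such as the universal
quantifier over $U$. These cannot separate any further positive expressions.

\begin{proposition}\label{prop:monotone}
An inclusion between positive expressions holds in the monotone semantics over $U$
if and only if it holds in the continuous semantics over $U$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:normal} and~\ref{lem:equations} hold in the monotone semantics
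with the same constructions and proofs, taking $b=\sem E$ in the former. So we may
consider $N$ and $N'$ in situation (EF). Allow presentations to have infinitely
many names, demands and rows. Every monotonic predicate is the join of the
$\up\bar e$ over the tuples $\bar e$ of which it is true. Hence every element of
the monotone semantics is the value of a name, and the second part of
Lemma~\ref{lem:adequacy} holds with the same proof.

Thus the inclusion fails in the monotone semantics if and only if some possibly
infinite presentation over $U$ satisfies $N$ and not $N'$. It fails in the
continuous semantics if and only if some finite presentation does so. By
Proposition~\ref{prop:key}, it remains to obtain a finite model of $\Theta$ from
an infinite counterexample.

The proofs of Lemmas~\ref{lem:preservation} and~\ref{lem:unravel} apply to
infinite presentations, except that the resulting core may be infinite. We obtain
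a model of $\Theta$ that has a tree decomposition of finite width and finite
height. Its individuals have height at most $2d$. So it satisfies the first-order
sentence $\Theta'$ obtained from $\Theta$ by strengthening acyclicity to the
statement that ``is an argument of'' has no walk of length $2d+1$.

Number the elements of each bag. Label each node of the decomposition with the
relations that hold in its bag and with the correspondence between its elements
and those of its parent. There are finitely many labels. Since the height is
finite, the structure is recovered from the labelled tree by a first-order
interpretation. Hence $\Theta'$ translates into a first-order sentence about the
tree, of some quantifier rank $r\geq1$. Working upwards from the leaves, keep at
each node at most $r$ child subtrees of each isomorphism type. The resulting tree
is finite, and by the usual Ehrenfeucht--Fra\"{\i}ss\'e argument it satisfies the
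same sentences of rank $r$. It codes a finite model of $\Theta'$, and hence of
$\Theta$.
\end{proof}

\section{The Complexity of Extensional Equality}\label{sec:complexity}

This section completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
Inclusion of positive expressions belongs to $\TOWER_2$.
\end{lemma}

\begin{proof}
Let the input have length $n$. Simply typed terms can be normalized in time given
by a tower of polynomial height~\cite[Theorem 2.4]{Ngu24}. So the formulas of
Lemma~\ref{lem:normal} are computed within time $\ell=\tow(e(n))$ for an
elementary $e$, and have length at most $\ell$. Lemma~\ref{lem:equations} takes
time $\tow(O(\ell))$ and leaves the nesting depth of atoms at most $\ell$.
Therefore $k(w,d)$ and the length of $\Theta$ are at most $\tow(O(\ell))$, and
$\Theta$ has $O(\ell)$ alternations. By Theorem~\ref{thm:courcelle}, the total
time is $\exp_{O(\ell)}(\tow(O(\ell)))=\tow(O(\ell))$.
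\end{proof}

For the lower bound we use an unknown predicate as a universal quantifier. Let
$V_0=\emptyset$ and let $V_{k+1}$ be the power set of $V_k$, so that $V_{k+1}$ has
$\tow(k)$ elements. A \emph{bounded formula} of set theory is built from $x=y$ and
$x\neq y$ using $\wedge$, $\vee$, $\exists y{\in}x$ and $\forall y{\in}x$. Such
formulas can express membership, and they are closed under negation up to
equivalence.

Take variables $\mathit{Mem}:\iota\to\iota\to o$ and
$\mathit{All}:\iota\to(\iota\to o)\to o$. Within positive expressions, let
$\exists y{\in}x.\,E$ abbreviate $\exists y\,(\mathit{Mem}\,x\,y\wedge E)$, and let
$\forall y{\in}x.\,E$ abbreviate $\mathit{All}\,x\,(\lambda y.E)$. Put
$\nm{tree}_0\,x=\ff$, $\nm{eq}_0\,x\,y=\tr$, $\nm{ne}_0\,x\,y=\ff$, and
\begin{align*}
\nm{tree}_{k+1}\,x&=\forall y{\in}x.\,(\mathit{Mem}\,x\,y\wedge\nm{tree}_k\,y),\\
\nm{eq}_{k+1}\,x\,y&=(\forall x'{\in}x.\,\exists y'{\in}y.\,\nm{eq}_k\,x'\,y')
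\wedge(\forall y'{\in}y.\,\exists x'{\in}x.\,\nm{eq}_k\,x'\,y'),\\
\nm{ne}_{k+1}\,x\,y&=(\exists x'{\in}x.\,\forall y'{\in}y.\,\nm{ne}_k\,x'\,y')
\vee(\exists y'{\in}y.\,\forall x'{\in}x.\,\nm{ne}_k\,x'\,y').
\end{align*}
For a bounded formula $\varphi$, let $\varphi_k$ be the positive expression
obtained by reading its quantifiers in this way and replacing $=$ and $\neq$ by
$\nm{eq}_k$ and $\nm{ne}_k$.

\begin{lemma}\label{lem:sets}
Let $\varphi(x)$ be a bounded formula. Then $\nm{tree}_k\,x\sqsubseteq\varphi_k$
if and only if $\varphi$ is true of every member of $V_k$.
\end{lemma}

\begin{proof}
Assume the inclusion. Identify $V_k$ with a subset of $U$. Let
$\mathit{Mem}\,x\,y$ mean that $y\in x\in V_k$. Let $\mathit{All}\,x\,S$ mean that
$x\in V_k$ and $S$ is true of all the members of $x$; this predicate is
continuous. By induction on $j\leq k$, the predicate $\nm{tree}_j$ is true on
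$V_j$, and $\nm{eq}_j$ and $\nm{ne}_j$ are equality and disequality on $V_j$. So
$\varphi_k$ agrees with $\varphi$ on $V_k$, and $\varphi$ is true throughout $V_k$.

Conversely, assume that $\varphi$ is true throughout $V_k$, and take a valuation
that makes $\nm{tree}_k\,x$ true. Whenever $\mathit{All}\,e\,S$ is true,
continuity gives a finite $S_0\subseteq S$ for which $\mathit{All}\,e\,S_0$ is
true. Using this repeatedly, we obtain a finite tree of height less than $k$ whose
nodes $n$ carry individuals $e_n$, such that:
\begin{enumerate}
\item the root carries the value of $x$;
\item $\mathit{Mem}\,e_n\,e_m$ is true for every child $m$ of $n$;
\item $\mathit{All}\,e_n\,\{e_m\mid m\text{ is a child of }n\}$ is true.
\end{enumerate}
Define sets by $a_n=\{a_m\mid m\text{ is a child of }n\}$.

Say that an expression \emph{covers} a property of sets if, whenever the property
holds of $a_{n_1},\dots,a_{n_r}$, the expression is true of
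$e_{n_1},\dots,e_{n_r}$. Covering is preserved by $\wedge$ and $\vee$. It is
preserved by bounded existential quantification because of (2), and by bounded
universal quantification because of (3) and monotonicity. The same reasoning shows
by induction on $j$ that $\nm{eq}_j$ and $\nm{ne}_j$ cover $=$ and $\neq$ on the
nodes of height less than $j$. Hence $\varphi_k$ covers $\varphi$. The set at the
root belongs to $V_k$, so $\varphi_k$ is true.
\end{proof}

\begin{lemma}
Inclusion of function-free positive expressions is $\TOWER_2$-hard.
\end{lemma}

\begin{proof}
Consider a deterministic Turing machine that runs in time $\tow(\tow(e(n)))$,
where $e(n)\geq n$ is elementary. The proof of Trakhtenbrot's theorem
(see~\cite[Chapter 9]{Lib04}) produces from an input $u$, in polynomial time, a
first-order sentence $\psi$ over a fixed relational signature with the following
properties. If $u$ is rejected, then $\psi$ has no finite model. If $u$ is
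accepted, then $\psi$ has a model of size polynomial in the running time and the
length $n$ of $u$.

Code tuples by Kuratowski pairs. The statement ``$x$ is a tuple
$(A,R_1,\dots,R_r)$ that is a model of $\psi$'' is then a bounded formula of
polynomial length. Let $\varphi(x)$ be its negation. A structure whose universe is
contained in $V_j$ belongs to $V_{j+c}$, for a constant $c$. So there is a constant
$c'$ such that, with $m=e(n)+c'$ and $k=\tow(m)$, the input is rejected if and only
if $\varphi$ is true throughout $V_k$. By Lemma~\ref{lem:sets}, this holds if and
only if $\nm{tree}_k\,x\sqsubseteq\varphi_k$.

It remains to write these expressions concisely. Each of $\nm{tree}_k$,
$\nm{eq}_k$ and $\nm{ne}_k$ is obtained by applying a fixed expression of some type
$\tau_0\to\tau_0$ to a fixed expression $k$ times. Put
$\tau_{i+1}=\tau_i\to\tau_i$, and let $\mathbf2_i$ be
$\lambda F.\lambda W.F(F\,W)$ at type $\tau_{i+2}$. These are all predicate types.
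The expression $\mathbf2_{m-1}\,\mathbf2_{m-2}\cdots\mathbf2_0$ reduces to the
Church numeral for $\tow(m)$, and its length, types included, is exponential in
$m$. So the reduction is elementary. Since $\TOWER_2$ is closed under complement,
the lemma follows.
\end{proof}

The two towers thus have different origins. One comes from $\beta$-reduction. The
other comes from nested calls to an unknown predicate, for which the type
$\iota\to(\iota\to o)\to o$ is already enough.

\section{The Limits of Decidability}\label{sec:limits}

\subsection{Recursion}

We first treat three particular recursion types, and then show that they account
for all the undecidable cases of Theorem~\ref{thm:recursion}.

\begin{lemma}\label{lem:three}
Extensional equality is undecidable for each of the following classes:
\begin{enumerate}
\item function-free expressions with recursion type $\iota\to\iota\to o$;
\item expressions with function symbols and recursion type $\iota\to o$;
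\item function-free expressions with recursion types $\iota\to o$ and
$(\iota\to o)\to o$.
\end{enumerate}
In the last two cases, one of the two expressions may be required to be positive.
\end{lemma}

\begin{proof}
\emph{Case 1} is Shmueli's argument~\cite{Shm93}. Take a context-free grammar
without empty productions. Represent its terminals by free binary predicate
variables, and its nonterminals by recursively defined binary predicates, with
concatenation read as composition. The start symbol defines the pairs joined by a
path that spells a word of the language. By considering simple paths, we see that
two such expressions are equal if and only if the two languages are equal.

For the other cases we use the following undecidable problem~\cite{vEB97}. We are
given a finite set of tiles, two of which are called $\mathit{in}$ and
$\mathit{fin}$, and sets $\mathcal C_h$ and $\mathcal C_v$ of horizontally and
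vertically compatible pairs of tiles. The question is whether some rectangle
$\{1,\dots,m\}\times\{1,\dots,n\}$ can be tiled compatibly, with $\mathit{in}$ at
$(1,1)$ and $\mathit{fin}$ at $(m,n)$.

For each tile $t$ take a variable $T_t:\iota\to\iota\to o$, and let $\nm{cell}$ be
the disjunction of all the $T_t$. For a binary predicate $S$, let $\nm{bad}$ be the
disjunction of the formulas
\[
\begin{array}{ll}
\exists x\exists y\,(T_t\,x\,y\wedge T_{t'}\,x\,y)&\text{for }t\neq t',\\
\exists x\exists x'\exists y\,(S\,x\,x'\wedge T_t\,x\,y\wedge T_{t'}\,x'\,y)
&\text{for }(t,t')\notin\mathcal C_h,\\
\exists x\exists y\exists y'\,(S\,y\,y'\wedge T_t\,x\,y\wedge T_{t'}\,x\,y')
&\text{for }(t,t')\notin\mathcal C_v.
\end{array}
\]
A \emph{grid} in a valuation is a pair of $S$-paths $x_1,\dots,x_m$ and
$y_1,\dots,y_n$ such that $T_{\mathit{in}}\,x_1\,y_1$,
$T_{\mathit{fin}}\,x_m\,y_n$ and all the formulas $\nm{cell}\,x_i\,y_j$ are true.
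If a valuation has a grid and makes $\nm{bad}$ false, then each $(x_i,y_j)$ carries
exactly one tile, and these tiles solve the tiling problem.

\emph{Case 2.} Let $c$ be a constant, let $f$ be a function symbol, and write
$g(x)$ for $f(x,\dots,x)$. Take $S=\lambda x.\lambda x'.\,x'\approx g(x)$ and
\begin{align*}
\nm{upto}\,R&=\mu Z.\lambda x.\,R\,x\wedge
\bigl(x\approx c\vee\exists x'(x\approx g(x')\wedge Z\,x')\bigr),\\
E&=\exists x\exists y\,\bigl(T_{\mathit{in}}\,c\,c\wedge T_{\mathit{fin}}\,x\,y
\wedge\nm{upto}\,(\lambda x'.\,\nm{upto}\,(\nm{cell}\,x')\,y)\,x\bigr).
\end{align*}
The predicate $\nm{upto}\,R$ holds exactly of the terms $g^i(c)$ such that $R$
holds of $c,g(c),\dots,g^i(c)$. So $E$ says that there is a grid whose paths both
start at $c$. Conversely, a tiling can be placed on the pairs
$(g^{i-1}(c),g^{j-1}(c))$, which makes $E$ true and $\nm{bad}$ false. Hence
$E\vee\nm{bad}\equiv\nm{bad}$ if and only if there is no tiling.

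\emph{Case 3.} Now let $S$ be a free variable. Take further variables
$P,Q:\iota\to o$ and $a,a',b,b':\iota$, and put
\begin{align*}
\nm{ext}\,R\,x&=\lambda z.\,z\approx x\vee(Q\,z\wedge R\,z\wedge\nm{cell}\,x\,z),\\
\nm{path}\,R&=\bigl(\mu Z.\lambda y.\,Q\,y\wedge R\,y\wedge
(y\approx b'\vee\exists y'(S\,y\,y'\wedge Z\,y'))\bigr)\,b,\\
\nm{grid}&=\mu G.\lambda R.\,(R\,a'\wedge\nm{path}\,R)\vee{}\\
&\qquad\qquad\exists x\exists x'\bigl(P\,x\wedge R\,x\wedge S\,x\,x'\wedge P\,x'
\wedge G\,(\nm{ext}\,R\,x')\bigr),\\
E&=P\,a\wedge P\,a'\wedge T_{\mathit{in}}\,a\,b\wedge T_{\mathit{fin}}\,a'\,b'
\wedge\nm{grid}\,(\nm{ext}\,Q\,a),\\
F&=\nm{bad}\vee\exists z\,(P\,z\wedge Q\,z).
\end{align*}
Suppose that $F$ is false, so that $P$ and $Q$ are disjoint, and that $a$ and $a'$
belong to $P$. For a sequence $a=x_1,\dots,x_m$ of members of $P$, let
\[
R_m=\{x_m\}\cup\{y\in Q\mid\nm{cell}\,x_i\,y\text{ for all }i\leq m\}.
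\]
Then $R_1=\nm{ext}\,Q\,a$ and $R_{m+1}=\nm{ext}\,R_m\,x_{m+1}$, and $x_m$ is the
only member of $P$ in $R_m$. So the recursive calls of $\nm{grid}$ follow the
$S$-paths in $P$ that start at $a$. They stop successfully at $R_m$ exactly when
$x_m=a'$ and there is an $S$-path from $b$ to $b'$ within $Q\cap R_m$. Thus, if $E$
is true and $F$ is false, there is a grid and hence a tiling.

Conversely, given a tiling, take two disjoint simple $S$-paths of the appropriate
lengths, from $a$ to $a'$ and from $b$ to $b'$. Let $P$ and $Q$ be their sets of
elements, and place the tiling on $P\times Q$. Then $E$ is true and $F$ is false.
Hence $E\vee F\equiv F$ if and only if there is no tiling.
\end{proof}

Write $\kappa\lhd\pi$ if there are closed function-free positive expressions
$s:\kappa\to\pi$ and $r:\pi\to\kappa$ with $r\circ s=\mathit{id}$. This relation is
transitive. By~\eqref{eq:rolling}, if $\kappa\lhd\pi$ then recursion at $\kappa$
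can be replaced by recursion at $\pi$.

\begin{lemma}\label{lem:retract}
If $\pi$ is not propositional, then $(\iota\to o)\lhd\pi$. If $\pi$ is not monadic,
then in addition $(\iota\to\iota\to o)\lhd\pi$ or $((\iota\to o)\to o)\lhd\pi$.
\end{lemma}

\begin{proof}
We use three observations.
\begin{enumerate}
\item If $\kappa$ is obtained from $\pi$ by deleting arguments, then
$\kappa\lhd\pi$. Here $s$ ignores the additional arguments, and $r$ fills them with
closed expressions.
\item If $\kappa\lhd\kappa'$, then $(\kappa\to o)\lhd(\kappa'\to o)$, by
composition with $r$ and $s$.
\item We have $(\iota\to o)\lhd((\iota\to o)\to o)$, through
$s\,R=\lambda R'.\exists x\,(R\,x\wedge R'\,x)$ and
$r\,G=\lambda x.\,G(\lambda y.\,y\approx x)$.
\end{enumerate}
We argue by induction on $\pi$. Suppose that $\pi$ has a non-propositional
predicate argument type $\kappa$. Then $(\iota\to o)\lhd\kappa$ by the induction
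hypothesis, and so
\[
(\iota\to o)\lhd((\iota\to o)\to o)\lhd(\kappa\to o)\lhd\pi .
\]
Otherwise, a non-propositional $\pi$ has an argument of type $\iota$, a non-monadic
$\pi$ has two, and (1) applies.
\end{proof}

By Lemma~\ref{lem:retract}, any non-monadic recursion type can express class 1 or
class 3 of Lemma~\ref{lem:three} without function symbols. Any non-propositional
recursion type can express class 2. \emph{This completes the proof of
Theorem~\ref{thm:recursion}.}

\subsection{Disequality and Non-monotonic Predicates}

\begin{proposition}\label{prop:extensions}
Over the infinite universe $U$, inclusion of function-free positive expressions
becomes undecidable under either of the following changes:
\begin{enumerate}
\item disequations $t\not\approx t'$ are added to the language;
\item predicate types are interpreted by arbitrary functions.
\end{enumerate}
\end{proposition}

\begin{proof}
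(1) Let $\varphi$ be a first-order sentence in negation normal form about one
binary relation $R$. Take variables $P:\iota\to o$, $A:(\iota\to o)\to o$ and
$B:(\iota\to\iota\to o)\to o$. Obtain $\varphi^\circ$ from $\varphi$ by the
replacements
\[
\exists x\,\psi\mapsto\exists x\,(P\,x\wedge\psi^\circ),\qquad
\forall x\,\psi\mapsto A(\lambda x.\psi^\circ),\qquad
\neg R\,x\,y\mapsto B(\lambda x'.\lambda y'.\,x'\not\approx x\vee y'\not\approx y).
\]
If $A\,P\wedge B\,R$ is true, then by continuity there are finite $W\subseteq P$ and
$Q\subseteq R$ such that $A\,W$ and $B\,Q$ are true. By induction and
monotonicity, every subformula that is true in the structure $(W,Q\cap W^2)$ has a
true translation. Conversely, given a finite structure $(W,Q)$ with $W\subseteq U$,
put $P=W$, $R=Q$, $A=\up(W)$ and $B=\up(Q)$. Then $A\,P\wedge B\,R$ is true, and
$\varphi^\circ$ has the truth value of $\varphi$ in $(W,Q)$. So
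$A\,P\wedge B\,R\sqsubseteq\varphi^\circ$ if and only if $\varphi$ holds in all
finite structures, the empty one included. This is undecidable by Trakhtenbrot's
theorem.

(2) Let $\varphi$ be a relational first-order sentence without equality, written
with $\neg$, $\wedge$ and $\exists$. Obtain $\varphi'$ by replacing $\neg$ with a
variable $G:o\to o$. The inclusion $G\,\ff\sqsubseteq G\,\tr\vee\varphi'$ can only
fail when $G$ is negation. So it holds if and only if $\varphi$ is true in every
structure with universe $U$, that is, if and only if $\varphi$ is valid.
\end{proof}

\section{Related Work}\label{sec:related}

The results above draw on three areas, which we discuss in turn.

\medskip\noindent{\bf Higher-order logic programming:}
The language, its algebraic lattices and the syntactic representation of their
compact elements are from~\cite{CHRW11}, which builds on~\cite{Wad91}. The proof
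procedure given there searches for compact values that make a goal true. An
inclusion is a statement about all such values. Cathcart Burn, Ong and
Ramsay~\cite{COR18} and Ong and Wagner~\cite{OW19} study satisfiability of
higher-order Horn clauses, and the latter show that it is the same under the
standard, monotone and continuous semantics. For inclusion of positive
expressions, Propositions~\ref{prop:monotone} and~\ref{prop:extensions} show that
the last two semantics agree and the first differs. The elimination of
higher-order existential quantifiers used in Lemma~\ref{lem:normal} appears
in~\cite{PRO18}.

\medskip\noindent{\bf Query containment:}
The closest earlier result is that of Benedikt, Puppis and Vu~\cite{BPV10}. They
embed the positive relational algebra in the simply typed $\lambda$-calculus, and
decide containment of functionals that map queries to queries, with query
variables ranging over the positive algebra. In the types of $\HH$, such a query
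variable is a predicate on individuals and first-order relations. Its arguments
are terms of the algebra, and so do not depend on quantified individuals. It is
this dependence that produces the second tower in Section~\ref{sec:complexity}.
Levy and Suciu~\cite{LS97} decide containment of conjunctive queries on nested
sets by means of simulations, whose quantifier pattern resembles that of our
morphisms.

For queries with first-order inputs, containment is decidable for monadic
Datalog~\cite{CGKV88}, and also for its extensions with individual parameters and
nesting~\cite{RK13,BKR14}. The method of combining tree-like expansions with
automata or monadic second-order logic comes from this line of work; see in
particular~\cite{Cou91,CV97}. Our additions are an unravelling that applies to
unknown predicates of every type, and the treatment of unification. Equivalence of
a Datalog program with a non-recursive one is decidable~\cite{CV97}.
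Lemma~\ref{lem:three}(3) shows that this fails once recursion at the type
$(\iota\to o)\to o$ is allowed.

\medskip\noindent{\bf Typed $\lambda$-calculi:}
Describing compact elements by nested finite lists is the idea behind intersection
types and Abramsky's domain logic~\cite{Abr91}. Our presentations are such
descriptions, viewed as relational structures. Moss and Icard~\cite{MI22} prove a
completeness theorem for inequalities between higher-order applicative terms.
Statman~\cite{Sta79} showed that $\beta$-equality is not elementary;
see~\cite{Sch16,Ngu24} for its $\TOWER$-completeness. Our lower bound combines two
familiar devices: iteration by Church numerals, and the coding of sets by trees of
bounded height, as in~\cite{CH90}. Finally, Loader~\cite{Loa01} proved that
observational equivalence is undecidable for finitary PCF, a language without
recursion whose only data are the booleans. So the absence of recursion does not
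by itself make a higher-order equivalence problem decidable.

\section{Future Work}\label{sec:future}

Our results concern Herbrand interpretations. We have not settled equality over
all interpretations of the function symbols, because Lemma~\ref{lem:equations}
relies on most general unifiers. We have also not determined the exact complexity
in the presence of monadic recursion.

The procedure of Section~\ref{sec:procedure} is not meant for practical use, and
the lower bound shows that no procedure can be efficient on all inputs. For
program transformation it would be useful to have a complete set of equational
laws, as well as precise bounds for expressions in which calls to unknown
predicates are nested only a few times.

\appendix

\section{Proof of Lemma~\ref{lem:equations}}\label{app:equations}

We prove a stronger statement by induction. Let $N$ be a plain $\mu$-free normal
formula, and let $\bar x$ be a list of distinct individual variables that includes
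those free in $N$. A \emph{branch} is a pair $(\bar s,M)$, where $\bar s$ is a tuple
of terms of the same length as $\bar x$, and $M$ is an equation-free $\mu$-free
normal formula. The free individual variables of $M$ must occur in $\bar s$, and
its free predicate variables must be free in $N$. We construct a finite set of
branches with the following property:
\begin{quote}
$(*)$\quad For all values of the predicate variables and every tuple $\bar e$ over
$U$, the formula $N$ is true at $\bar x=\bar e$ if and only if there are a branch
$(\bar s,M)$ and a ground substitution $\theta$ such that $\bar s\theta=\bar e$ and
$M\theta$ is true.
\end{quote}
The lemma follows by taking $\bar x$ empty and forming the disjunction of the
formulas $M$.

The individual variables of a branch may be renamed freely. Whenever we combine
branches, we first rename them apart from each other and from $\bar x$. All most
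general unifiers are chosen to involve only variables of the terms being unified,
and substitution avoids capture.

\medskip\noindent\emph{Induction Basis:}
The formula $\ff$ has no branches, and $\tr$ has the branch $(\bar x,\tr)$. An
equation $t\approx t'$ has the branch $(\bar x\sigma,\tr)$ if $t$ and $t'$ have a
most general unifier $\sigma$, and no branches otherwise.

\medskip\noindent\emph{Induction Step:} There are four cases.

\smallskip\noindent\emph{Case 1:} $N=N_1\vee N_2$. Take the branches of $N_1$
together with those of $N_2$.

\smallskip\noindent\emph{Case 2:} $N=N_1\wedge N_2$. For all branches
$(\bar s_1,M_1)$ of $N_1$ and $(\bar s_2,M_2)$ of $N_2$ such that $\bar s_1$ and
$\bar s_2$ have a most general unifier $\sigma$, take
$(\bar s_1\sigma,\,M_1\sigma\wedge M_2\sigma)$. Two substitutions that map
$\bar s_1$ and $\bar s_2$ to $\bar e$ combine into a unifier, which factors through
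$\sigma$. Conversely, $\bar s_1\sigma\theta=\bar e$ implies
$\bar s_2\sigma\theta=\bar e$. This gives $(*)$.

\smallskip\noindent\emph{Case 3:} $N=\exists y\,N_1$, where we may assume that $y$
is not in $\bar x$. Apply the induction hypothesis to $N_1$ and the list
$\bar x\,y$. For each resulting branch $(\bar s\,t,M)$ take
$(\bar s,\exists\bar z\,M)$, where $\bar z$ lists the variables of $t$ that do not
occur in $\bar s$.

\smallskip\noindent\emph{Case 4:} $N=P\,A_1\cdots A_n$. Each $A_i$ that is not a term
is an abstraction $\lambda\bar V_i.N_i$. Let $\bar z_i$ list the individual
variables among $\bar V_i$; we may assume that they are not in $\bar x$. The
induction hypothesis for $N_i$ and the list $\bar x\,\bar z_i$ gives branches
\[
(\bar s_j\,\bar r_j,\;M_j),\qquad j\in J_i,
\]
where $\bar s_j$ corresponds to $\bar x$ and $\bar r_j$ to $\bar z_i$. Let $J$ be the
disjoint union of the $J_i$. Let $\bar y_j$ list the variables of $\bar r_j$ that do
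not occur in $\bar s_j$.

Consider each $I\subseteq J$ such that the tuples $\bar x$ and $\bar s_j$ $(j\in I)$
are simultaneously unifiable, and let $\sigma_I$ be a most general unifier. For each
such $I$ we take the branch
\[
\bigl(\bar x\sigma_I,\;P\,A_1^I\cdots A_n^I\bigr).
\]
If $A_i$ is a term, then $A_i^I=A_i\sigma_I$. Otherwise $A_i^I$ has one clause for
each $j\in I\cap J_i$. The head of this clause is $\bar V_i$ with $\bar z_i$ replaced
by $\bar r_j\sigma_I$, its body is $M_j\sigma_I$, and its individual locals are
$\bar y_j$. The substitution $\sigma_I$ does not involve $\bar y_j$. The free
individual variables of the clause occur in $\bar s_j\sigma_I=\bar x\sigma_I$, so we
do obtain a branch.

To verify $(*)$, fix $\bar e$ and the values of the predicate variables. Let $I_0$ be
the set of those $j\in J$ for which $\bar e$ is an instance of $\bar s_j$. For
$j\in I_0$ there is exactly one substitution $\theta_j$ for the variables of
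$\bar s_j$ with $\bar s_j\theta_j=\bar e$. For $j\in I_0\cap J_i$, let $g_j$ be the
predicate denoted by the clause just described, with $\theta_j$ in place of
$\sigma_I$. The induction hypothesis says precisely that at $\bar x=\bar e$ the
abstraction $A_i$ denotes
\[
\bigsqcup\{g_j\mid j\in I_0\cap J_i\}.
\]

Since the branches have been renamed apart, we have $I\subseteq I_0$ if and only if
$\sigma_I$ exists and $\bar x\sigma_I\theta=\bar e$ for some $\theta$. In that case
$\bar s_j\sigma_I\theta=\bar e$ for each $j\in I$, so $\sigma_I\theta$ agrees with
$\theta_j$ on the variables of $\bar s_j$. Consequently, for a term $A_i$, the term
$A_i^I\theta$ is the value of $A_i$ at $\bar x=\bar e$. For an abstraction $A_i$, the
argument $A_i^I\theta$ denotes
\[
\bigsqcup\{g_j\mid j\in I\cap J_i\}.
\]
This is below the value of $A_i$, and is equal to it when $I=I_0$. Therefore, if $N$
is true at $\bar e$, the branch for $I_0$ applies and its formula is true.
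Conversely, if some branch applies and its formula is true, then $N$ is true at
$\bar e$ because the value of $P$ is monotonic. This proves $(*)$.

\medskip
No case increases the nesting depth of atoms. The work at each subformula is bounded
by one fixed elementary function of $\ell$ and the total size of the results for its
immediate subformulas, including the bodies of its arguments. The induction has depth
at most $\ell$, so the total time is $\tow(O(\ell))$.\qed

\section{Proof of Lemma~\ref{lem:unravel}}\label{app:unravel}

We construct the presentation $\fB$, its set $Y$ of generators and the map $h$
together. Initially $Y$ is empty and $\fB$ has a single name $p'$, with no rows and
with $h(p')=p$. Whenever we create a generator, a name or a demand, we specify its
image under $h$. The images of the generators determine a homomorphism $T(Y)\to U$.

To \emph{lift} an individual $e\in U$ under an assignment $\beta$ means to choose a
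term $t\in T(Y)$ with $h(t)=e$, as follows.
\begin{description}
\item[(FF)] If $e$ is a constant, take $e$. Otherwise, if $e=h(\beta(x))$ for some
individual variable $x$, take $\beta(x)$. Otherwise take a new generator with image
$e$.
\item[(EF)] Replace each occurrence of a subterm at depth $d$ in $e$ by a new
generator, whose image is that subterm.
\end{description}
In both situations a lift has height at most $d$.

The procedure $\mathit{Build}(M,\beta)$ is called on a subformula $M$ of $L$ and an
assignment $\beta$ in $\fB$ such that $\fA,h\circ\beta\models M$. The first call has
$M=L$ and $\beta=\{K\mapsto p'\}$.
\begin{enumerate}
\item If $M$ is $\tr$ or an equation, do nothing. The case $M=\ff$ cannot arise.
\item If $M$ is a conjunction, call $\mathit{Build}$ on both conjuncts. If it is a
disjunction, call $\mathit{Build}$ on one disjunct that is satisfied in $\fA$. The
assignment is unchanged.
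\item If $M=\exists y\,M'$, choose a witness in $\fA$, lift it to a term $t$, and call
$\mathit{Build}(M',\beta[y\mapsto t])$.
\item If $M=P\,A_1\cdots A_n$, choose a row $(a_1,\dots,a_n)$ of $h(\beta(P))$ through
which $M$ is satisfied in $\fA$. If $A_i$ is a term, let $a_i'=A_i[\beta]$. Otherwise
let $a_i'$ be a new demand with image $a_i$. Add the row $(a_1',\dots,a_n')$ to the
name $\beta(P)$.

Then do the following for each of these new demands $a_i'$ and each row $\bar b$ of
$a_i$. Choose a clause $\bar u\leftarrow_{\bar y}M'$ of $A_i$, and values for its
locals, that account for $\bar b$ in $\fA$. Obtain $\beta'$ from $\beta$ by updating
the locals one after another. An individual local receives a lift of its chosen
value, under the current assignment. A predicate local receives a new name, with no
rows, whose image is its chosen value. Add the row $\bar u[\beta']$ to $a_i'$, and
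call $\mathit{Build}(M',\beta')$.
\end{enumerate}
The calls form a tree whose height is at most the length of $L$. Since $\fA$ is
finite, so are this tree and $\fB$. A demand receives all its rows from the call that
creates it. A name may receive rows from many calls.

\medskip\noindent\emph{The map $h$ is a morphism.}
The row added to $\beta(P)$ in step 4 is mapped to the chosen row of $h(\beta(P))$.
Each row $\bar b$ of $a_i=h(a_i')$ is the image of the row $\bar u[\beta']$ that was
added to $a_i'$ for it.

\medskip\noindent\emph{The core and its decomposition.}
We use the tree of calls. The bag of a call $\mathit{Build}(M,\beta)$ consists of:
\begin{itemize}
\item the names that are values of $\beta$;
\item all terms of height at most $2d$ whose generators all occur in values of
$\beta$;
\item the demands created by this call and, if the call was made for a row of a
demand, that demand.
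\end{itemize}
Let $X$ be the set of terms that occur in bags. It is closed under subterms, and it
contains the constants, the generators and all the lifts. Every individual in a row
has the form $t[\beta]$, where $t$ is a term of $L$ and $\beta$ is the assignment of
a call. All the individual values of $\beta$ are lifts, so $t[\beta]$ has height at
most $2d$ and lies in the bag of that call. Hence $(\fB,X)$ is a core. In situation
(EF), lifts have generators only at depth $d$, so the core is suitable.

A row that is added to a name lies, together with the name, in the bag of the call
that adds it. A row of a demand lies, together with the demand, in the bag of the
call made for that row. A tuple of $G_f$ lies in any bag that contains its last
component.

We check connectedness. A name or a generator first appears in the assignment of one
call. If it appears in the assignment of any other call, then it also appears in the
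assignment of the parent of that call. So the calls in which it appears are
connected. A term belongs to the bags of those calls in which all its generators
appear, and an intersection of connected subsets of a tree is connected. (A ground
member of $X$ belongs to all bags.) A demand belongs to the bag of the call that
creates it and to the bags of some children of that call.

A bag contains at most $w$ names and $w+1$ demands. If $r$ is the largest arity in
$\Sigma$, the values of an assignment contain at most $wr^d$ generators. The number
of terms of height at most $2d$ over these is elementary in $w$ and $d$. This gives
the bound $k(w,d)$.

\medskip\noindent\emph{Satisfaction.}
We show that $\fB,\beta\models_XM$ holds in the completed presentation for every call
$\mathit{Build}(M,\beta)$, by induction from the leaves of the tree of calls.

Equations occur only in situation (FF). There, the definition of lifting ensures that
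in every call $h$ is injective on the set formed by the constants and the individual
values of $\beta$. The two sides of an equation evaluate into this set. They have the
same image under $h$, so they are equal.

The cases of $\tr$, $\wedge$, $\vee$ and $\exists$ are immediate, since lifts belong
to $X$. For an atom, use the row $(a_1',\dots,a_n')$ added by the call. A term $A_i$
meets $a_i'$ by definition. Every row of a demand $a_i'$ was added together with a
clause of $A_i$ and an assignment $\beta'$ under which the head of the clause
evaluates to that row. The body is satisfied under $\beta'$ by the induction
hypothesis. So $A_i$ meets $a_i'$.

For the first call we obtain $\fB,p'\models_XL$, as required.\qed

\end{document}
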